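# A Proper SQ PTAS for Arbitrarily Biased ReLUs under Every Isotropic Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic ReLU regression, a learner must compete with the best single ReLU although the labels may be arbitrary. A proper polynomial-time approximation scheme (PTAS) with unrestricted bias is known when the inputs are standard Gaussian. We remove the Gaussian assumption. For every fixed $\eta>0$, one deterministic statistical query (SQ) algorithm works under every isotropic log-concave input distribution, which it need not know. Its output is a single ReLU that obeys the weight bound $W$ and has squared loss at most $(1+\eta)\mathrm{OPT}_W+\varepsilon$. All resources are polynomial in the dimension, $W$, and $1/\varepsilon$. To find a rarely active comparator, we recover the sharp edges of a log-concave law from its cumulants. We then show that a nearby affine function either becomes near-optimal after a bias shift or can be moved closer to the comparator. The guarantee extends to convex weight constraints and to labels of unknown scale.

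## 1 Introduction

A rectified linear unit (ReLU) is the simplest nonlinear piece of a neural network. Fitting one to noisy data is a standard test of what can be learned efficiently. In the *agnostic* setting, no model is assumed for the labels, and the learner is measured against the best unit in the class. Efficient algorithms need some assumption on the inputs, and we ask how weak it can be.

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, with $\mathbb EY^2<\infty$. With $t_+=\max\{t,0\}$, set

$$R(f)=\mathbb E(Y-f(X))^2,\qquad \mathrm{OPT}_W=\inf_{|w|\le W,\ b\in\mathbb R}R\big((w^Tx+b)_+\big).\tag{1}$$

A *proper* learner outputs a member of this class. A *PTAS* reaches risk $(1+\eta)\mathrm{OPT}_W+\varepsilon$ at polynomial cost for each fixed $\eta$.

For standard Gaussian $X$, Guo & Vijayaraghavan (2025) obtained a proper constant-factor approximation, and Anonymous (2026, Theorem 1.1) obtained a proper SQ PTAS. The latter proof needs independent orthogonal coordinates for its Hermite expansion and rotation invariance for its proper replacement. That paper closes by asking for weaker input assumptions that still permit a proper relative approximation.

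Log-concave laws are the natural candidates. They include uniform distributions on convex bodies and products of exponentials, and they bring two obstacles. First, the law of $w^TX$ depends on the direction of $w$, so even the term $\mathbb Ef^2$ of the risk is an unknown function of the weights. Second, a negative bias confines the signal to a rare halfspace. The conditional covariance on that halfspace is unknown and can be far from the identity in many directions.

### 1.1 Our Results

We show that log-concavity suffices. Recall that $X$ is *isotropic* if it has mean zero and identity covariance.

**Theorem 1.1 (Proper SQ PTAS for log-concave inputs).** *Let $X$ have an unknown isotropic log-concave law on $\mathbb R^d$, let $\mathbb EY^2\le1$, and let $W>0$ and $0<\eta,\varepsilon\le1$. For all valid answers to its bounded statistical queries, the deterministic Algorithm 1 returns $\widehat f=(\widehat w^Tx+\widehat b)_+$ with $|\widehat w|\le W$ and*

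$$R(\widehat f)\le(1+\eta)\mathrm{OPT}_W+\varepsilon.\tag{2}$$

*Its query count, inverse tolerance, and arithmetic cost are $\mathrm{poly}_\eta(d,W,1/\varepsilon)$.*

The constants and exponents in $\mathrm{poly}_\eta$ depend only on $\eta$, and not on the input law. We do not optimize them. For Gaussian inputs, the exponent $O(\eta^{-2})$ of Anonymous (2026) is much smaller than ours. A known bound $\mathbb EY^2\le B$ is handled by rescaling, at cost polynomial in $B$.

The proof does not use the symmetry of the weight ball. It applies to any closed convex set of weights that contains zero, lies in that ball, and admits efficient minimization of convex quadratics. Nonnegativity and $\ell_1$ constraints are examples. The moment bound can also be dropped.

**Theorem 1.2 (No supplied moment bound).** *If only $\mathbb EY^2<\infty$ is assumed, a deterministic proper learner attains (2) with inverse tolerance $\mathrm{poly}_\eta(d,W,1/\varepsilon)$. It uses*

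$$\mathrm{poly}_\eta(d,W,1/\varepsilon)+O\big(\log(2+|\mathbb EY|+\sqrt{\operatorname{Var}Y})\big)$$

*queries and arithmetic operations.*

### 1.2 Main Ideas

The proof first localizes the comparator and then refines it. To localize, we split space by halfspaces that separate the inputs with large labels from typical inputs. Suppose a cell carries its share of the signal, but the comparator's score still varies widely on it. Then either second moments reveal a split, or the cell has a *sharp edge*: a direction whose tail nearly ends at bounded distance. Cumulants confine all such directions to a short list. The process therefore reaches a cell on which the score is small. A volume bound shows that, up to the accuracy we need, only polynomially many affine functions are small on that cell.

To refine, we treat the error of the current affine function as a random shift of its bias. If this shift is nearly independent of the losses, some fixed shift does as well as the comparator. Otherwise the Poincaré inequality places part of the error in a computable subspace of dimension $O_\eta(\log d)$, where we can guess it.

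### 1.3 Related Work

Table 1 lists the closest guarantees.

Table 1: Approximation factors, up to an additive $\varepsilon$. Costs are polynomial for fixed $\eta$ unless noted.

| Work | Inputs | Class | Guarantee |
|---|---|---|---|
| Diakonikolas et al. (2020) | Log-concave | ReLU, zero bias | Proper, constant |
| Diakonikolas et al. (2020) | Subgaussian | ReLU, zero bias | Improper, $1+\eta$ |
| Guo & Vijayaraghavan (2025) | Gaussian | ReLU, any bias | Proper, constant |
| Anonymous (2026) | Gaussian | ReLU, any bias | Proper, $1+\eta$ |
| Liu et al. (2027) | Gaussian | Fixed ReLU networks | Proper, $1+\eta$ |
| Diakonikolas et al. (2026) | Log-concave | Boolean multi-index models | Improper, $1+\eta$; quasipolynomial in $1/\varepsilon$ |
| This work | Log-concave | ReLU, any bias | Proper, $1+\eta$ |

**Proper learning and its limits.** Diakonikolas et al. (2021a) and Tikhonov & Vasilyan (2026) give proper Gaussian learners with additive guarantees. Zheng (2026) studies proper learning of affine halfspaces under log-concave inputs. The exponent of an SQ scheme must grow as $\eta\to0$, already for Gaussian inputs (Diakonikolas et al., 2021b; Anonymous, 2026, Appendix G.3).

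**Origins of the tools.** Absorbing an independent component into the bias is due to Diakonikolas et al. (2021a), and Liu et al. (2027) use it too. Our partition follows the discrepancy partition of Diakonikolas et al. (2026). They search a space of polylogarithmic dimension exhaustively, and our edge lemma avoids that quasipolynomial step. The lemma combines the Stein vectors of Blanchard et al. (2006), Poincaré bounds for adjusted polynomials as in Liu & Li (2022), and random tensor contraction (Ma et al., 2016).

Our influence matrix comes from a finite-dimensional version of the variational problem of Courtade et al. (2019). We also use soft filtering (Diakonikolas et al., 2021c) and the GLM-tron update (Kakade et al., 2011). The ellipsoid grid, the clipped queries, and the treatment of label scale are adapted from Anonymous (2026).

## 2 Preliminaries

**Notation and learning model.** Let $\mu$ be the law of $X$. An affine function $z(x)=w^Tx+b$ is *feasible* if $|w|\le W$. We write $|\cdot|$ for Euclidean and Frobenius norms, $P_V$ for orthogonal projection, $\nu_K$ for $\nu$ conditioned on $K$, and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. For variables involving $Y$, the law $\mu_K$ means the joint law given $X\in K$.

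The letters $c,C$ denote absolute constants. Other *constants*, including those hidden in $\lesssim$, may depend on $\eta$. With $\Pi=(d+2)(W+2)/\varepsilon$, *poly* means at most $\Pi^{O_\eta(1)}$ and *polylog* means at most $(\log\Pi)^{O_\eta(1)}$.

**Statistical queries.** A query is a function of $(X,Y)$ with values in $[-1,1]$, and the oracle returns its mean up to a requested tolerance (Kearns, 1998). To *compute* an object means to do so deterministically with poly queries, inverse tolerance, and arithmetic cost. In particular, computed lists have poly size. Appendix E accounts for numerical errors.

**Log-concave measures.** Log-concavity is preserved by affine maps and by conditioning on convex sets. We use five known facts.

- **(F1)** A real log-concave $Z$ has a log-concave tail function and, if nonconstant, density at most $(\operatorname{Var}Z)^{-1/2}$. If $\|Z\|_2=1$, then $\mathbb P(|Z|>t)\le e^{1-t}$ and $\mathbb P(|Z|\le t)\le Ct$ (Lovász & Vempala, 2007; Carbery & Wright, 2001).
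- **(F2)** Under a log-concave law, a polynomial $\psi$ of degree $k$ satisfies $\|\psi\|_q\le(Cq)^k\|\psi\|_2$ for $q\ge2$ (Carbery & Wright, 2001).
- **(F3)** An isotropic log-concave law on $\mathbb R^r$ satisfies $\operatorname{Var}\psi\le\ell_r\,\mathbb E|\nabla\psi|^2$ with $\ell_r=C\log(2r)\ge1$ (Klartag, 2023). Bizeul et al. (2026) remove the logarithm, but we do not need this.
- **(F4)** Such a law has density at most $C^r$. This is the slicing theorem (Klartag & Lehec, 2025).
- **(F5)** For bounded continuous $\phi$ and $a,\zeta>0$, some polynomial $Q$ satisfies $|Q(t)-\phi(t)|\le\zeta e^{a|t|}$ on $\mathbb R$ (see Lubinsky, 2007).

By (F1) and (F5), a single $Q$ approximates $\phi$ in $L^2$ for all log-concave $Z$ with $\|Z\|_2$ below a given bound. If $\phi'$ is bounded and continuous, approximating $\phi'$ and integrating also makes $Q'$ close to $\phi'$.

If $\nu$ is log-concave and a measure $\iota\le D\nu$ has mass $m$, then every affine $z$ satisfies

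$$\int z^2\,d\iota\ge c\,m^3D^{-2}\|z\|_\nu^2.\tag{3}$$

Indeed, by (F1), half of $\iota$ lies where $|z|\ge cm\|z\|_\nu/D$.

**Comparator and scales.** Fix a feasible $z_*$ such that $f_*=(z_*)_+$ has risk $N\le\min\{R(0),\mathrm{OPT}_W+\varepsilon/8\}$. Put $n=N+\varepsilon/8$ and $A=\mathbb Ef_*^2$. We seek a feasible candidate of risk at most $N+\eta n$. Zero is one if $A\le\eta^2n/9$, so assume $A>\eta^2n/9$. Define

$$H_*=\{z_*>0\},\qquad p=\mu(H_*),\qquad\pi=\mu_{H_*},\qquad s=\|z_*\|_\pi,$$

so that $A=ps^2$. The numbers $p,s,n$ and their inverses are poly (Appendix A.1). By trying powers of two, we may assume we know $\widehat p\in[p/2,p]$, $\widehat s\in[s,2s]$, and $\widehat n\in[n,2n]$.

**Lemma 2.1 (Large labels).** *Let $\sigma$ be the law of $X$ given $S=\{Y\ge\widehat s/8,\ |X|\le R_0\}$, for a suitable poly radius $R_0$. There are constants $\alpha\in(0,1)$ and $C_1$, and a measure $\iota$ carried by $\{0<z_*\le C_1s\}$, such that $\mathbb P(S)\ge\alpha p$ and*

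$$\iota(\mathbb R^d)\ge\alpha,\qquad\iota\le\sigma\le\mu/(\alpha p),\qquad\iota\le\pi/\alpha.\tag{4}$$

The algorithm can query $\sigma$. The measure $\iota$ appears only in the analysis.

**Influential directions.** The next lemma replaces the Hermite expansion. Its dimension bound is linear in the Poincaré constant at every degree, which keeps our later search polynomial.

**Lemma 2.2.** *Fix $k$ and $\delta>0$. Let $x$ be isotropic log-concave in $\mathbb R^d$. Let $h$ be a random variable whose correlations with monomials can be estimated. Suppose*

$$|\operatorname{Cov}(h,\psi(x))|\le\Gamma\sqrt{\operatorname{Var}\psi(x)}$$

*for all polynomials $\psi$ of degree at most $k$, where $1\le\Gamma\le\mathrm{poly}$. One can compute a subspace $V$ of dimension $O_{k,\delta}(\Gamma^2\log 2d)$ such that $|\operatorname{Cov}(h,Q(a^Tx))|\le\delta$ whenever $a\perp V$, $|a|\le1/\delta$, and $Q$ has degree at most $k$ and coefficients bounded by $1/\delta$.*

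Appendix A proves both lemmas.

## 3 Locating the Comparator at the Relative-Error Scale

Call a known Euclidean norm $|\cdot|_0$ on affine functions *admissible* if it is within poly factors of $\|\cdot\|_\mu$ and satisfies $|\cdot|_0\ge\|\cdot\|_\pi$.

**Lemma 3.1 (Localization).** *One can compute a list of triples $(z_0,|\cdot|_0,\rho)$, one of which has an admissible norm and satisfies*

$$|z_0-z_*|_0\le\rho/2,\qquad n\le p\rho^2\lesssim n.\tag{5}$$

Since $ps^2>\eta^2n/9$, such a radius obeys $\rho\lesssim s$.

### 3.1 Directions with a Sharp Edge

**Lemma 3.2.** *Fix $T\ge1$ and $0<\delta<1$. There is $\omega>0$ with the following property. Given an isotropic log-concave $\nu$ and a subspace $V$ of polylog dimension, one can compute a list in $V$ that comes within $\delta$ of $P_Vv$ for every unit $v$ with $\nu(v^Tx>T)\le\omega$.*

*Proof sketch.* A sharp edge makes Stein's identity fail so badly that $v$ is close to a combination of the cumulant vectors $\kappa_{j+1}(\cdot,v,\dots,v)$. One contraction of the cumulants traps these vectors in a subspace of dimension $(\log\log\Pi)^{O(1)}$. Appendix B.2 gives the proof. □

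**Lemma 3.3.** *Fix $0<\beta<1$ and $\Lambda\ge1$. There is $\omega_1>0$ with the following property. Let $\nu$ be isotropic log-concave, and let $\sigma'\le D\nu$ be a probability measure with $D\le\mathrm{poly}$ and $\mathbb E_{\sigma'}xx^T\preceq\Lambda I$. Suppose some unit $v$ and real $t$ satisfy*

$$\sigma'(|v^Tx-t|\le\omega_1)\ge\beta,\qquad\nu(v^Tx>t)\le\omega_1.$$

*Then one can compute a list containing a halfspace $F$ with $|\sigma'(F)-\nu(F)|\ge\beta/4$.*

The proof, in Appendix B.3, alternates Lemmas 2.2 and 3.2 until $v$ is approximated.

### 3.2 A Cell on Which the Score Is Small

**Lemma 3.4.** *One can compute a list of polyhedra containing a cell $K$ with $\mu(K)\ge1/\mathrm{poly}$ and $\|z_*\|_{\mu_K}\lesssim s$. Moreover, for a constant $C_2\ge1$, the eigenvalues $\vartheta_i$ of $\|\cdot\|_\pi^2$ relative to $\|\cdot\|_{\mu_K}^2$ on affine functions satisfy*

$$\sum_i\big(\log_2(\vartheta_i/C_2)\big)_+\le L_0,\qquad L_0=O_\eta(\log\Pi).\tag{6}$$

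*Proof sketch.* Each split increases the relative entropy of $\sigma$ with respect to $\mu$ on the partition. The total increase is $O_\eta(\log\Pi)$, so most cells remain large. On a suitable final cell, a widely varying $z_*$ would yield another split. Appendix C.1 gives the proof. □

### 3.3 From One Cell to the Active Halfspace

The cell $K$ may meet only a tiny part of $H_*$. By (6), however, its unit ball has a poly-size cover in the unknown norm $\|\cdot\|_\pi$. Filtering $\sigma$ makes that cover computable.

**Lemma 3.5.** *One can compute a list of pairs $(z_1,|\cdot|_0)$, one of which has an admissible norm and satisfies $|z_1-z_*|_0\lesssim s$.*

Closeness on $H_*$ does not prevent $z_1$ from being positive on a much larger set. A convex constraint repairs this.

**Lemma 3.6 (Anchoring).** *Let $|\cdot|_0$ be admissible, let $L\ge2$ be a constant, and let $1/\mathrm{poly}\le\rho\lesssim s$. Given $z$ with $|z-z_*|_0\le\rho$, one can compute a feasible $z'$ with $|z'-z_*|_0\le|z-z_*|_0$ such that $H=\{z'+L\rho>0\}$ satisfies*

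$$\pi(H)\ge3/4,\qquad\mu(H)\lesssim p.\tag{7}$$

*Consequently, $\|\cdot\|_{\mu_H}$ and $\|\cdot\|_\pi$ agree up to constants on affine functions.*

Descent on $H$ then reduces the error from order $s$ to order $\sqrt{n/p}$, which gives Lemma 3.1. Appendices C.2–C.4 prove these three steps.

## 4 Proper Refinement by Bias Shifts

**Lemma 4.1 (Shift or progress).** *There are constants $L\ge2$ and $c_*>0$ with the following property. Let $|\cdot|_0$ and $\rho$ be as in Lemma 3.1. Suppose $|z-z_*|_0\le\rho$ and $H=\{z+L\rho>0\}$ satisfies (7). One can compute numbers $t_j$ and a list of affine functions such that at least one of the following holds:*

1. *$R((z+\rho t_j)_+)\le N+\eta n$ for some $j$.*
2. *$|z'-z_*|_0^2\le|z-z_*|_0^2-c_*\rho^2$ for some listed $z'$.*

*Proof sketch.* Write $z_*=z+\rho u$ and round $u$ to a grid $\{t_j\}$. If the rounding weights are nearly uncorrelated with the losses of $z+\rho t_j$, the comparator's risk is nearly an average of their risks. Otherwise Lemma 2.2 exposes a component of $u$. Appendix D gives the proof. □

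A bias shift leaves the weights unchanged, so the first alternative preserves feasibility.

## 5 The Bounded-Query Learner

### 5.1 Known Label Scale

**Algorithm 1** Proper approximation scheme for log-concave inputs

1. Start with zero as the only candidate.
2. For each guess $(\widehat p,\widehat s,\widehat n)$, list the triples $(z_0,|\cdot|_0,\rho)$ of Lemma 3.1.
3. For each triple, grow a tree of depth $\lceil1/c_*\rceil$ with root $z_0$. At each node:
   - apply Lemma 3.6, with the constant $L$ of Lemma 4.1, to obtain a feasible $z$;
   - add every $(z+\rho t_j)_+$ to the candidates;
   - create one child for each $z'$ in Lemma 4.1.
4. Estimate $\mathbb Ef^2-2\mathbb EYf$ within $\varepsilon/8$ for each candidate $f$, and output a minimizer.

*Proof of Theorem 1.1.* Suppose zero does not already have risk at most $N+\eta n$. Take correct guesses and a triple satisfying (5). Follow the children given by the second alternative of Lemma 4.1 for as long as the first fails. Each such step lowers the squared distance to $z_*$ by $c_*\rho^2$, and anchoring does not raise it. The first alternative must therefore occur within the depth of the tree. The output has risk at most

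$$N+\eta n+\varepsilon/4\le(1+\eta)\mathrm{OPT}_W+\varepsilon,$$

and every candidate is feasible. There are poly many trees, each of constant depth and poly branching. Appendix E bounds the cost of wrong guesses. □

### 5.2 Unknown Label Scale

If the best nonnegative constant has very large risk, it is already a $(1+\eta)$-approximation. Otherwise, translating the labels reduces the problem to Theorem 1.1. Appendix F combines the two cases without testing which one holds, and proves Theorem 1.2.

## 6 Conclusion

A proper PTAS for an arbitrarily biased ReLU does not require Gaussian symmetry. Isotropic log-concavity suffices, even when the input law is unknown and the labels have only a second moment.

Two questions are left open here. Our exponent passes through several nested approximations, and we do not determine its best dependence on $\eta$. The argument also treats a single unit. Extending the Gaussian network theorem of Liu et al. (2027) would require bias shifts that work at once on several regions with different conditional laws.

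## A Comparator Reductions and Basic Tools

### A.1 Scales and Large Labels

Since $N\le\mathbb EY^2\le1$, we have $\eta^2\varepsilon/72\le A\le4$. By Jensen's inequality, the bias of $z_*$ satisfies $b_*\le\mathbb Ef_*\le2$. Thus $\|f_*\|_4\le CW+2$, and $A\le\sqrt p\,\|f_*\|_4^2$ gives $p\ge1/\mathrm{poly}$. This also bounds $s=\sqrt{A/p}$ on both sides. If $b_*<0$, Chebyshev's inequality gives $|b_*|\le W/\sqrt p$.

*Proof of Lemma 2.1.* We have $\mathbb EY^2\le2N+2A\le20ps^2/\eta^2$, so $\mathbb P(S)\le Cp/\eta^2$. The inequality $N\le R(0)$ says that $\mathbb EYf_*\ge A/2$. Labels below $\widehat s/8\le s/4$ contribute at most $(s/4)\mathbb Ef_*\le A/4$ to this expectation. With $q=\mathbb P(Y\ge\widehat s/8,\ X\in H_*)$, Hölder's inequality gives

$$A/4\le\|Y\|_2\|f_*\|_4\,q^{1/4}.$$

By (F1) under $\pi$, $\|f_*\|_4\le Cp^{1/4}s$. Hence $q\ge c\eta^4p$.

Excluding $z_*>C_1s$ and $|X|>R_0$ loses at most $pe^{1-C_1}+d/R_0^2$, which we make smaller than $q/2$. Thus $E=S\cap\{0<z_*\le C_1s\}$ has probability at least $\alpha\max\{p,\mathbb P(S)\}$, with $\alpha=c\eta^6$. Take $\iota(\cdot)=\mathbb P(E,\ X\in\cdot)/\mathbb P(S)$. □

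### A.2 A Grid

**Lemma A.1.** *Given $\lambda_1,\dots,\lambda_r\ge1$, the unit ball of $\mathbb R^r$ has a subset of size at most $\prod_i8\sqrt{\lambda_i}$ that approximates every point of the ball within $1$ in the norm $(\sum_i\lambda_iy_i^2)^{1/2}$. It can be listed in time polynomial in $r$ and its size.*

*Proof.* Round $y_i$ toward zero to $k_i/\sqrt{r\lambda_i}$ with $k_i\in\mathbb Z$. The error is at most $1$, and $\sum_ik_i^2/\lambda_i\le r$. The number of such integer vectors is at most

$$e^r\prod_i\sum_{k\in\mathbb Z}e^{-k^2/\lambda_i}\le\prod_i8\sqrt{\lambda_i}.$$

Every valid prefix extends by zeros, so depth-first enumeration meets no dead ends. □

### A.3 Proof of Lemma 2.2

Identify polynomials of degree at most $k$ with their coefficient vectors. Put $G(\psi,\chi)=\mathbb E[\nabla\psi^T\nabla\chi]$ and $b(\chi)=\operatorname{Cov}(h,\chi)$. For a small inverse-poly $\tau$, compute estimates with $G+\tau I\preceq\widehat G\preceq G+3\tau I$ and $|\widehat b-b|\le\tau$. Set $\psi=\widehat G^{-1}\widehat b$ and $E=\widehat G(\psi,\psi)$. By (F3),

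$$E=\widehat b(\psi)\le\Gamma\sqrt{\ell_d\,G(\psi,\psi)}+\tau|\psi|\le(\Gamma\sqrt{\ell_d}+\sqrt\tau)\sqrt E.$$

Therefore $M=\mathbb E[\nabla\psi\nabla\psi^T]$ has trace at most $E\le4\Gamma^2\ell_d$.

For $\chi=Q(a^Tx)$, the identity $\widehat b(\chi)=\widehat G(\psi,\chi)$ and Cauchy–Schwarz give

$$|b(\chi)|\le\sqrt{a^TMa}\;\|Q'(a^Tx)\|_2+(\tau+3\sqrt{\tau E})|\chi|.$$

The last term is at most $\delta/2$ for small $\tau$, since $|\chi|\le\mathrm{poly}$. Also $\|Q'(a^Tx)\|_2=O_{k,\delta}(1)$ by (F1). Let $V$ be spanned by the eigenvectors of $M$ whose eigenvalues exceed a small constant depending on $k$ and $\delta$. The first term is then at most $\delta/2$ for $a\perp V$, and the trace bounds $\dim V$. □

## B Sharp Edges and Separating Halfspaces

### B.1 Two Cumulant Bounds

Let $x$ be isotropic log-concave with Poincaré constant at most $\ell\ge1$. Put $\Phi(\theta)=\log\mathbb Ee^{\theta^Tx}$ and $\kappa_j=\nabla^j\Phi(0)$, so $\kappa_1=0$ and $\kappa_2=I$. For vectors $a$ and tensors $B$ of order $j-1$, we claim

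$$|\kappa_{j+1}(a,\cdot)|\le j!\,\ell^{j/2}|a|\quad(j\ge1),\qquad|\kappa_{j+1}(\cdot,\cdot,B)|\le j!\,\ell^{j/2}|B|\quad(j\ge2).\tag{8}$$

Let $E_\theta=e^{\theta^Tx-\Phi(\theta)}$ and $A_i(x)=\nabla^i_\theta E_\theta|_{\theta=0}$. Then $\mathbb EA_i=0$ for $i\ge1$. For a symmetric $B$ of order $i$ with slices $B_m$, we have $\partial_{x_m}\langle B,A_i\rangle=i\langle B_m,A_{i-1}\rangle$. Induction with the Poincaré inequality gives

$$\|\langle B,A_i\rangle\|_2\le i!\,\ell^{i/2}|B|.$$

Differentiating $\nabla\Phi=\mathbb E[xE_\theta]$ gives $\kappa_{j+1}=\mathbb E[x\otimes A_j]$. The first bound follows by Cauchy–Schwarz.

Next differentiate $\nabla^2\Phi=\mathbb E[xx^TE_\theta]-\nabla\Phi\nabla\Phi^T$ a total of $i=j-1$ times. View $\kappa_{m+1}$ as a map from tensors of order $m$ to vectors. For symmetric $M$ and $B$,

$$\langle\kappa_{i+2},M\otimes B\rangle=\operatorname{Cov}\big(x^TMx,\langle B,A_i\rangle\big)-\sum_{m=1}^{i-1}\binom im\big\langle M,(\kappa_{m+1}\otimes\kappa_{i-m+1})B\big\rangle.$$

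Since $\operatorname{Var}(x^TMx)\le4\ell|M|^2$, the covariance has magnitude at most $2\,i!\,\ell^{(i+1)/2}|M||B|$. By the first bound, each summand has magnitude at most $i!\,\ell^{i/2}|M||B|$. This proves (8).

### B.2 Proof of Lemma 3.2

**An equation for $v$.** Fix a nondecreasing $C^1$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $G(t)=\mathbb E\phi(v^Tx-t)$. Then $G(-3)\ge3/4$, and $G(t_1)=\omega$ for some $t_1\in(-3,T]$. Apply the mean value theorem to $\log\log(e/G)$ on $[-3,t_1]$. For small enough $\omega$, it gives a point $t$ with $G(t)\ge\omega$ and

$$\frac{\mathbb E\phi'(v^Tx-t)}{G(t)\log(e/G(t))}\ge\frac{\log\log(e/\omega)-1}{T+3}\ge\frac{16}{\delta}.$$

On the other hand, (F1) gives

$$|\mathbb E[x\,\phi(v^Tx-t)]|\le\int_0^\infty\min\{G(t),e^{1-y}\}\,dy\le2G(t)\log(e/G(t)).$$

Approximate $\phi$ and $\phi'$ within $\delta\omega/100$ in $L^2$ by (F5), then translate and normalize. This yields a polynomial $Q$ with

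$$\mathbb EQ'(v^Tx)=1,\qquad|\mathbb E[xQ(v^Tx)]|\le\delta/4.$$

Its degree is at most some $k\ge2$, and both $k$ and its coefficients are bounded in terms of $T$ and $\delta$.

Comparing powers of $y$ in $\mathbb E[xe^{yv^Tx}]=\nabla\Phi(yv)\,\mathbb Ee^{yv^Tx}$ shows that

$$\mathbb E[xQ(v^Tx)]=\sum_{j=1}^kc_j\kappa_{j+1}(\cdot,v^{\otimes j}),\qquad c_j=\frac{\mathbb EQ^{(j)}(v^Tx)}{j!}.$$

Hence, for a constant $C_Q\ge1$ depending only on $T$ and $\delta$,

$$\Big|v+\sum_{j=2}^kc_j\kappa_{j+1}(\cdot,v^{\otimes j})\Big|\le\delta/4,\qquad\sum_j|c_j|\le C_Q.\tag{9}$$

Set $\zeta=\delta/(4(k+1)C_Q)$.

**Passing to a marginal.** For an orthonormal basis $(e_i)$ of $V$, consider the quadratic form

$$a\mapsto\sum_i\sum_{j=2}^k|\kappa_{j+1}(e_i,a,\cdot)|^2.$$

By (8), its trace is polylog. Adding its leading eigenvectors to $V$ gives a space $V'$ of polylog dimension $r$ such that the form is at most $\zeta^2|a|^2$ for $a\perp V'$. With $v'=P_{V'}v$, replacing one argument at a time gives

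$$\big|P_V\kappa_{j+1}(\cdot,v^{\otimes j})-P_V\kappa_{j+1}(\cdot,v'^{\otimes j})\big|\le k\zeta.\tag{10}$$

From now on, restrict all cumulants to $V'$. They are the cumulants of an $r$-dimensional marginal, so (8) holds with $\ell=\ell_r$.

**One contraction.** For $g\in V'$, define a linear map on $V'$ by $\mathcal T(g)a=(\kappa_{j+1}(g,a,\cdot))_{2\le j\le k}$. Let $\mathcal T_i$ be its values as $g$ runs over an orthonormal basis. With $\Theta=\sqrt k\,k!\,\ell_r^{k/2}$, the bounds (8) give

$$|\mathcal T(g)|\le\Theta|g|,\qquad\sum_i\mathcal T_i^T\mathcal T_i\preceq\Theta^2I,\qquad\sum_i\mathcal T_i\mathcal T_i^T\preceq\Theta^2I.\tag{11}$$

Put $q=\lceil\log(kr^k)\rceil$, $\Theta_1=3\Theta\sqrt q$, and $\lambda=6\Theta_1/\zeta$. Choose a unit $\bar v\in V'$ with $v'=|v'|\bar v$, and write $g=y\bar v+g'$ with $g'\perp\bar v$. Call $g$ *useful* if $\lambda\le|y|\le2\lambda$ and $\|\mathcal T(g')\|_{\rm op}\le2\Theta_1$.

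From the singular vectors of $\mathcal T(g)$, compute $U\subseteq V'$ such that $|\mathcal T(g)a|\ge3\Theta_1|a|$ on $U$ and $|\mathcal T(g)a|\le4\Theta_1|a|$ on its orthogonal complement. Suppose $g$ is useful. On $U$ we have $|\mathcal T(\bar v)a|\ge\zeta|a|/12$, so (11) gives $\dim U\le144\Theta^2/\zeta^2$. On the complement we have $|\mathcal T(\bar v)a|\le\zeta|a|$, so each $\kappa_{j+1}(\cdot,v'^{\otimes j})$ lies within $\zeta$ of $U$.

By (9) and (10), $P_Vv$ is therefore within $\delta/2$ of $P_Va$ for some $a\in U$ with $|a|\le C_Q\Theta$. List the projections onto $V$ of a $\delta/2$-net of this ball. Skip any $g$ for which $\dim U$ exceeds the bound above. Each list has size $\exp((\log2r)^{O(1)})$.

**Finding a useful contraction.** For symmetric matrices $B_i$ and standard Gaussian $g$, the matrix Khintchine inequality (Buchholz, 2001) states that

$$\mathbb E\operatorname{tr}\Big(\sum_ig_iB_i\Big)^{2q}\le(2q-1)!!\,\operatorname{tr}\Big(\sum_iB_i^2\Big)^q.$$

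Apply it to the symmetric dilations of the $\mathcal T_i$. By (11), the polynomial $F(g)=\operatorname{tr}(\mathcal T(g)^T\mathcal T(g))^q$ has mean at most $\Theta_1^{2q}$. Since $F$ is convex, the same bound holds for $F(g')$. Let $J=\lceil\lambda^2\rceil$ and

$$\Xi(g)=y^{2J}\Big[1-\frac{(y^2-2J-1)^2}{\lambda^4}-\frac{F(g')}{(2\Theta_1)^{2q}}\Big].$$

Every $g$ with $\Xi(g)>0$ is useful. After reweighting the Gaussian by $y^{2J}$, the variable $y^2$ has mean $2J+1$ and variance $2(2J+1)\le\lambda^4/4$, while $g'$ keeps its law. Hence $\mathbb E\Xi\ge\frac12\mathbb Ey^{2J}\ge\frac12$.

The polynomial $\Xi$ has degree at most $m=2J+2q+4$, and its absolute coefficients sum to at most $(rm)^{O(m)}$. Replace $g$ by an $m$-wise independent vector whose coordinates are uniform on the $2^b$ midpoint quantiles of the Gaussian. Each monomial mean changes by at most $m^{O(m)}2^{-b/2}$. For $b=O(m\log(rm))$, the mean of $\Xi$ stays positive.

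Polynomials of degree below $m$ over $\mathbb F_{2^b}$ give such a distribution on $2^{bm}$ points. Its support does not depend on $v$, and we try all of it. The total list size is $\exp((\log2r)^{O(1)})$, which is poly because $r$ is polylog. □

### B.3 Proof of Lemma 3.3

Put

$$T=\sqrt{4\Lambda/\beta},\qquad\delta=\frac\beta{100T},\qquad\gamma=\frac{\beta\delta}{1000},\qquad\delta_1=\frac\gamma T.$$

For every $a$, Chebyshev's inequality gives

$$\sigma'(|a^Tx|>T|a|)\le\beta/4.\tag{12}$$

Take $\omega_1\le\gamma$ small enough for Lemma 3.2 with threshold $T+1$ and accuracy $\delta_1/2$. By (12), $|t|\le T+1$, so that lemma applies to $v$.

It suffices to list a vector $y$ with $|y-v|\le\delta$. Indeed, (12) then gives $\sigma'(|y^Tx-t|\le2T\delta)\ge3\beta/4$. Enclose this range in a half-open interval of length at most $6T\delta$ with endpoints in $T\delta\mathbb Z\cap[-T-2,T+2]$. By (F1), the resulting slab has $\nu$-mass at most $12T\delta<\beta/4$. One of its two defining halfspaces is the required $F$.

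Start from $y=0$, and suppose $u=v-y$ satisfies $\delta<|u|\le1$. Cover $[-2T,2T]$ by $m$ disjoint intervals $J_i$ of length $\gamma$ with centers $b_i$. Set

$$h_i=\frac{d\sigma'}{d\nu}\,\mathbf 1\{y^Tx\in J_i\}.$$

Its correlations with monomials under $\nu$ are expectations under $\sigma'$, so they can be estimated. We have $0\le h_i\le D$ and $\sum_i\mathbb E_\nu h_i\le1$. Hölder's inequality and (F2), with $q=2+\log D$, verify the hypothesis of Lemma 2.2 with polylog $\Gamma$ at any constant degree.

Take a continuous $0\le\phi\le2$ that equals $2$ on $[-3\gamma,3\gamma]$ and vanishes outside $[-4\gamma,4\gamma]$. If $Z$ is log-concave with standard deviation at least $\delta/2$, then $\mathbb E\phi(Z)^2\le64\gamma/\delta<\beta/10$. By (F5), there is a fixed polynomial $Q$ with $Q\ge1$ on $[-3\gamma,3\gamma]$ and $\mathbb EQ(Z)^2\le\beta/4$ for all such $Z$ with $\|Z\|_2\le3T+3$.

Apply Lemma 2.2 to each $h_i$ and add the subspaces. This gives $V$ of polylog dimension such that

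$$|\operatorname{Cov}_\nu(h_i,Q(a^Tx+b_i-t)^2)|\le\frac\beta{8m}\qquad(a\perp V,\ |a|\le1).$$

The construction does not use $t$, since the lemma covers all bounded translates of $Q^2$.

We claim $|P_Vu|>\delta_1$. Otherwise $a=u-P_Vu$ satisfies $\delta/2\le|a|\le1$. By (12), with $\sigma'$-probability at least $\beta/2$ we have $|v^Tx-t|\le\gamma$, $|(P_Vu)^Tx|\le\gamma$, and $y^Tx\in J_i$ for some $i$. On this event, $|a^Tx+b_i-t|\le5\gamma/2$. Hence

$$\beta/2\le\sum_i\mathbb E_\nu[h_i\,Q(a^Tx+b_i-t)^2]\le\beta/4+\beta/8,$$

a contradiction.

Lemma 3.2 lists a point $v_1\in V$ within $\delta_1/2$ of $P_Vv$. For $y'=y-P_Vy+v_1$,

$$|v-y'|^2=|u|^2-|P_Vu|^2+|P_Vv-v_1|^2\le|u|^2-3\delta_1^2/4.$$

Branch over the list to depth $\lceil2/\delta_1^2\rceil$. The tree has poly size, and some node is within $\delta$ of $v$. □

## C Localization

### C.1 Proof of Lemma 3.4

**The partition.** Put $\beta=\alpha/4$, and define $\sigma_0$ and $D$ by

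$$\log\frac1{2\sigma_0}=\frac{32}{\beta^3}\log\frac1{\alpha\widehat p},\qquad D=\frac1{\alpha\widehat p\,\sigma_0}.$$

Both $1/\sigma_0$ and $D$ are poly. By (4), a cell with $\sigma(K)\ge\sigma_0$ has $\mu(K)\ge1/D$ and $\sigma_K\le D\mu_K$. For a halfspace $F$, write $a=\sigma_K(F)$ and $b=\mu_K(F)$. Call $F$ a *cut* if

$$\text{(i) }|a-b|\ge\beta/8,\qquad\text{or}\qquad\text{(ii) }a\ge1/D\ \text{ and }\ b\le a^2/100.$$

Fix an integer $j_0\ge20$ with $e^{1-j}\le j^{-6}/400$ for all $j\ge j_0$, and put $\Lambda=2j_0^2+4$.

Start from the cell $\mathbb R^d$. We process every cell of $\sigma$-mass at least $2\sigma_0$ and none of mass below $\sigma_0$. To process $K$, pass to coordinates in which $\mu_K$ is isotropic. Test the halfspaces from Lemma 3.3, and also the halfspaces $\{\pm y^Tx>j\}$ for integers $j_0\le j\le D$, where $y$ is a top unit eigenvector of $\mathbb E_{\sigma_K}xx^T$. Split $K$ if the estimates certify a cut.

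A cut is always found when $\mathbb E_{\sigma_K}xx^T\not\preceq\Lambda I$. In that case $\mathbb E_{\sigma_K}(y^Tx)^2>j_0^2+1$. Summing tails shows that some sign and some $j\ge j_0$ have $a\ge j^{-3}$. By (F1), $b\le j^{-6}/400\le a^2/400$. The inequality $a\le Db$ then gives $a\ge400/D$ and $j\le D$.

**Size of the partition.** Consider

$$\mathcal E=\sum_K\sigma(K)\log\frac{\sigma(K)}{\mu(K)}\le\log\frac1{\alpha\widehat p},\qquad\mathcal H=\sum_K\sigma(K)\log\frac1{\sigma(K)}.$$

Both start at zero. A split raises them by $\sigma(K)\,\mathrm{kl}(a\|b)$ and $\sigma(K)\,\mathrm h(a)$, where $\mathrm{kl}$ and $\mathrm h$ are the binary relative entropy and entropy. In case (i), Pinsker's inequality gives $\mathrm{kl}\ge\beta^2/32$. In case (ii),

$$\mathrm{kl}\ge a\log(100/a)-a\ge\mathrm h(a)+2a.$$

Thus $\mathrm{kl}\ge(\beta^2/32)\max\{\mathrm h(a),1/D\}$ in both cases. There are therefore poly many splits, and $\mathcal H\le32\beta^{-2}\mathcal E$. By Markov's inequality, the final cells of $\sigma$-mass below $2\sigma_0$ have total $\sigma$-mass at most $\beta$.

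**A good cell.** The final cells with $\iota(K)<\beta\sigma(K)$ carry $\iota$-mass at most $\beta$, as do those with $\iota(K)<\beta\pi(K)$. Since $\iota$ has mass at least $4\beta$, some final cell satisfies

$$\sigma(K)\ge2\sigma_0,\qquad\iota(K)\ge\beta\max\{\sigma(K),\pi(K)\}.$$

It was processed and not split, so $\mathbb E_{\sigma_K}xx^T\preceq\Lambda I$.

Let $\varsigma$ be the standard deviation of $z_*$ under $\mu_K$. If $\varsigma>0$, write $z_*=\varsigma(v^Tx-t)$ with $|v|=1$, and put $\omega=C_1s/\varsigma$. The slab $Z=\{0<v^Tx-t\le\omega\}$ carries $\iota$, so $\sigma_K(Z)\ge\beta$. Moreover, (4) and (F1) give

$$\mu_K(v^Tx>t)=\frac{p\,\pi(K)}{\mu(K)}\le\frac{p\,\iota(K)}{\beta\mu(K)}\le\frac{\mu_K(Z)}{\alpha\beta}\le\frac\omega{\alpha\beta}.$$

If $\omega\le\alpha\beta\omega_1$, Lemma 3.3 would have supplied a cut. Hence $\varsigma\lesssim s$.

Under $\sigma_K$, we have $|z_*|\le C_1s$ with probability at least $\beta$. Also $|z_*-\mathbb E_{\mu_K}z_*|\le\varsigma\sqrt{2\Lambda/\beta}$ with probability at least $1-\beta/2$. These events intersect, so $\|z_*\|_{\mu_K}\lesssim s$.

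**The eigenvalue bound.** The probability measure $\iota_K$ satisfies $\iota_K\le\sigma_K/\beta$. Thus $\|z\|_{\iota_K}^2\le(2\Lambda/\beta)\|z\|_{\mu_K}^2$ for affine $z$, and it suffices to prove (6) relative to $\|\cdot\|_{\iota_K}^2$. We also have $\iota_K\le D'\pi$ with $D'=1/(\alpha\beta\sigma_0)$.

Among affine functions of $\pi$-mean zero, choose a basis $(g_i)$ that is orthonormal under $\pi$ and orthogonal under $\iota_K$. Write $\|g_i\|_{\iota_K}^2=1/\vartheta_i'$, with $\vartheta_i'$ decreasing. For each $r$, the event $\sum_{i\le r}\vartheta_i'g_i^2\le2r$ has $\iota_K$-mass at least $1/2$, and hence $\pi$-mass at least $1/(2D')$.

Under $\pi$, the vector $(g_1,\dots,g_r)$ is isotropic log-concave. The event places it in an ellipsoid of volume at most $C^r\prod_{i\le r}(\vartheta_i')^{-1/2}$. By (F4),

$$\prod_{i\le r}(\vartheta_i'/C)\le4D'^2\qquad\text{for every }r.$$

By interlacing, the $(i+1)$st eigenvalue on the full affine space is at most $\vartheta_i'$. By (3), the first is at most $CD'^2$. Taking logarithms proves (6). □

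### C.2 Proof of Lemma 3.5

Run the following on every listed cell, and consider the good cell $K$. Let $\tilde x=(1,x)$ in isotropic coordinates for $\mu_K$, and identify affine functions with their coefficient vectors. Then $|z_*|\lesssim s$, and $M_\pi=\mathbb E_\pi\tilde x\tilde x^T$ has eigenvalues $\vartheta_i$. Put $\zeta=\alpha/8$ and $\Lambda'=C_2/(\alpha\zeta)$, and assume $L_0\ge1$.

Maintain a weight $0\le\theta(x)\le1$, initially one. Estimate $M_\theta=\int\theta\tilde x\tilde x^Td\sigma$ by a matrix $M$ with $M_\theta\preceq M\preceq M_\theta+I$. Let $(\lambda_i,e_i)$ be its eigenpairs in decreasing order. For $j\ge1$, put $r_j=\#\{i:\lambda_i>2^j\Lambda'\}$, and let $r=\sum_jr_j$. While $r\ge L_0/\zeta$, set

$$\tau(x)=\sum_{j\ge1}\sum_{i\le r_j}\frac{(e_i^T\tilde x)^2}{\lambda_i},\qquad\theta\leftarrow\theta\,(1-\tau/\tau_{\max}).$$

Here $\tau_{\max}$ is a poly bound for $\tau$ on the bounded support of $\sigma$. We have $\int\theta\tau\,d\sigma\ge r/2$, so there are at most $2\tau_{\max}$ rounds.

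The matrix $M_\iota=\int\theta\tilde x\tilde x^Td\iota$ is dominated by both $M$ and $M_\pi/\alpha$. Consider the matrix $(e_i^TM_\iota e_{i'}/\sqrt{\lambda_i\lambda_{i'}})_{i,i'\le r_j}$. Its eigenvalues are at most one, and the $i$th largest is at most $\zeta\vartheta_i/(2^jC_2)$. Its trace is therefore at most $\#\{i:\vartheta_i>2^jC_2\}+\zeta r_j$. Summing over $j$ and using (6),

$$\int\theta\tau\,d\iota\le L_0+\zeta r\le2\zeta r\le\frac\alpha2\int\theta\tau\,d\sigma.$$

All rounds together remove $\sigma$-mass at most one, and hence $\iota$-mass at most $\alpha/2$. At termination, (3) applied to $\theta\iota\le\pi/\alpha$ shows that $M\succeq M_\iota$ dominates a constant multiple of $M_\pi$. A constant multiple of $(z^T(M+I)z)^{1/2}$ is thus an admissible norm.

Since $r=O_\eta(\log\Pi)$ at termination,

$$\prod_{i\le r_1}8\sqrt{\lambda_i}\le(16\sqrt{\Lambda'})^r\le\mathrm{poly}.$$

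Apply Lemma A.1 to a ball of radius $O_\eta(\widehat s)$ in the span of $e_1,\dots,e_{r_1}$. Some grid point approximates that component of $z_*$ within $O_\eta(s)$ in the new norm. The other component has norm $O_\eta(s)$, because its eigenvalues are at most $2\Lambda'$. □

### C.3 Proof of Lemma 3.6

Consider the convex function $\Psi(z)=\mathbb E(z(X)+L\rho+\widehat s)_+$. By (F1), $\mu(z_*>cs)\ge p/2$. Log-concavity of the tail then gives $\mu(z_*>-ts)\le2^{t/c}p$ for $t\ge0$. With $ts=L\rho+\widehat s\lesssim s$,

$$\Psi(z_*)\le ps+ts\,2^{t/c}p\le\Psi_0,$$

where $\Psi_0$ is a known constant multiple of $\widehat p\,\widehat s$.

Project $z$ onto the feasible set in the norm $|\cdot|_0$. This does not increase its distance to $z_*$. Stop if an estimate certifies $\Psi(z)\le3\Psi_0$. Otherwise $\Psi(z)\ge2\Psi_0$. Let $g$ represent the subgradient $y\mapsto\mathbb E[y\,\mathbf 1\{z+L\rho+\widehat s>0\}]$ in the inner product of $|\cdot|_0$. Then $|g|_0\le G$ for a poly bound $G$, and $\langle g,z-z_*\rangle_0\ge\Psi_0$. Replacing $z$ by $z-\Psi_0g/G^2$ lowers the squared distance by at least $\Psi_0^2/G^2$. Repeating these two steps, we stop after poly many rounds.

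At the final point $z'$, Markov's inequality gives $\mu(H)\le3\Psi_0/\widehat s\lesssim p$. On $H_*\setminus H$ we have $z_*-z'>L\rho$, so $\pi(H)\ge1-L^{-2}\ge3/4$. For the last assertion, apply (3) to the restriction of $\pi$ to $H$. This measure is dominated by $\pi$ and by a constant multiple of $\mu_H$. □

### C.4 Proof of Lemma 3.1

Apply Lemma 3.6 to the good pair from Lemma 3.5, with $L=2$ and radius a large constant multiple of $\widehat s$. Let $\nu=\mu_H$ for the resulting $H$. Then $\nu(H_*)\ge c_0$ for a constant $c_0>0$, and

$$\|Y-f_*\|_\nu\le\rho_0:=2\sqrt{n/p}.$$

Suppose $u=z-z_*$ satisfies $0<\|u\|_\nu\le\|z_*\|_\nu$. The product $(z_+-f_*)u$ is nonnegative, and on $H_*$ it is at least $|u|\min\{|u|,z_*\}$. For a small constant $a$, (F1) shows that $z_*>a\|z_*\|_\nu$ and $|u|>a\|u\|_\nu$ hold together with $\nu$-probability at least $c_0/2$. Hence

$$\mathbb E_\nu[(z_+-f_*)u]\ge\gamma\|u\|_\nu^2,\qquad\gamma=c_0a^2/2.$$

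Let $g$ estimate, within $\rho_0$, the $L^2(\nu)$ projection of $z_+-Y$ onto affine functions. If $\|u\|_\nu\ge4\rho_0/\gamma$, then $\langle g,u\rangle_\nu\ge\gamma\|u\|_\nu^2/2$ and $\|g\|_\nu\le2\|u\|_\nu$. The update $z\leftarrow z-\gamma g/8$ therefore multiplies $\|u\|_\nu^2$ by at most $1-\gamma^2/16$.

Start at $z=0$ and list $O_\eta(\log\Pi)$ iterates. One of them is within $4\rho_0/\gamma$ of $z_*$. Take $|\cdot|_0$ to be a large constant multiple of the estimated norm $\|\cdot\|_\nu$, and then take $\rho$ to be a large constant multiple of $\sqrt{\widehat n/\widehat p}$. □

## D Proof of the Refinement Lemma

**Truncating the error.** Put $u=(z_*-z)/\rho$, so $\|u\|_\pi\le1$. Let $\bar u=\min\{u,L\}$ and $\tilde f=(z+\rho\bar u)_+$. Then $0\le f_*-\tilde f\le\rho(u-L)_+\mathbf 1_{H_*}$. By (F1) and (5), a large constant $L$ gives

$$\|f_*-\tilde f\|_\mu^2\le2e^{1-L}p\rho^2\le\eta^2n/36,\qquad\text{so}\qquad R(\tilde f)\le N+\eta n/2.\tag{13}$$

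Fix this $L$, and let $\nu=\mu_H$. By (7) and (3), there is a constant $C_3$ with $\|\cdot\|_\nu\le C_3\|\cdot\|_\pi\le C_3|\cdot|_0$ on affine functions. The residual $\xi=(Y-z_+)/\rho$ satisfies

$$\|\xi\|_\nu\le\|u\|_\nu+\sqrt{N/(\mu(H)\rho^2)}\le C_3+2.$$

Choose a constant $\zeta>0$ with $2\zeta\mu(H)\rho^2\le\eta n/2$.

**Rounding to fixed shifts.** For $t\le L$, define

$$h_t=\rho^{-2}\big[(Y-(z+\rho t)_+)^2-(Y-z_+)^2\big].$$

This variable vanishes outside $H$. Therefore

$$R((z+\rho t)_+)-R(z_+)=\mu(H)\rho^2\,\mathbb E_\nu h_t,\qquad R(\tilde f)-R(z_+)=\mu(H)\rho^2\,\mathbb E_\nu h_{\bar u}.\tag{14}$$

Also $h_0=0$ and $|h_t-h_{t'}|\le2|t-t'|(|\xi|+\max\{|t|,|t'|\})$.

Take a grid $-L'=t_1<\dots<t_m=L$ of spacing $\gamma\le1$. Let $\phi_j$ be its piecewise linear hat functions, extended as constants beyond the endpoints, so that $\sum_j\phi_j=1$. If $\phi_j(u)>0$, then $|t_j-\bar u|\le\gamma+(-L'-u)_+$ and $|t_j|\le|u|+1$. By Cauchy–Schwarz and (F1), suitable constants $L'$ and $\gamma$ give

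$$\mathbb E_\nu\Big|h_{\bar u}-\sum_j\phi_j(u)h_{t_j}\Big|\le2(2C_3+3)\,\big\|\gamma+(-L'-u)_+\big\|_\nu\le\zeta.\tag{15}$$

With the grid fixed, $\|h_{t_j}\|_\nu\le\Gamma$ for a constant $\Gamma\ge1$.

**The subspace.** In isotropic coordinates for $\nu$, write $u=a^Tx+a_0$, where $|a|^2+a_0^2\le C_3^2$. By (F5), choose polynomials $Q_j$ with $\|Q_j(Z)-\phi_j(Z)\|_2\le\zeta/(3m\Gamma)$ for all log-concave $Z$ with $\|Z\|_2\le C_3$.

Apply Lemma 2.2 to each $h_{t_j}$ and add the subspaces. This gives $V$ of dimension $O_\eta(\log2d)$ such that

$$|\operatorname{Cov}_\nu(h_{t_j},Q_j(a'^Tx+a_0))|\le\frac\zeta{3m}\qquad(a'\perp V,\ |a'|\le C_3).$$

As before, the construction does not use $a_0$. Put $\delta=\gamma\zeta/(3m\Gamma)$.

**If $|P_Va|\le\delta$.** Take $a'=a-P_Va$. Each $\phi_j$ is $1/\gamma$-Lipschitz, so $\phi_j(u)$ is within $2\zeta/(3m\Gamma)$ of $Q_j(a'^Tx+a_0)$ in $L^2(\nu)$. Hence $|\operatorname{Cov}_\nu(h_{t_j},\phi_j(u))|\le\zeta/m$. By (15),

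$$\mathbb E_\nu h_{\bar u}\ge\sum_j\mathbb E_\nu\phi_j(u)\,\mathbb E_\nu h_{t_j}-2\zeta\ge\min_j\mathbb E_\nu h_{t_j}-2\zeta.$$

Equations (13) and (14) give the first alternative.

**If $|P_Va|>\delta$.** Lemma A.1 gives a $1/2$-net of the unit ball of $V$ with at most $16^{\dim V}\le\mathrm{poly}$ points. Some net point $y$ has $y^Ta\ge\delta/2$. For each net point, let $g_y$ represent the functional $g\mapsto\mathbb E_\nu[(y^Tx)g]$ in the inner product of $|\cdot|_0$, and list

$$z'=z+\frac{\delta\rho}{2C_3^2}\,g_y.$$

We have $|g_y|_0\le C_3$. For the good $y$, we also have $\langle g_y,z_*-z\rangle_0\ge\delta\rho/2$. Expanding the square gives the second alternative with $c_*=\delta^2/(4C_3^2)$. □

## E Bounded Queries and Precision

**Queries.** Every required expectation is a combination of terms $\mathbb Eg$ and $\mathbb E[Yg]$, where $g$ is an explicit function of $X$ and $\mathbf 1_S$ with $\mathbb Eg^4\le\mathrm{poly}$. In particular, the term $Y^2$ cancels in $h_t$. By Hölder's inequality, clipping $Yg$ to $[-T,T]$ changes its mean by at most

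$$T^{-1/3}\,\mathbb E|Yg|^{4/3}\le(\mathbb Eg^4/T)^{1/3}.$$

The same bound holds without $Y$. One bounded query therefore gives any inverse-poly accuracy. We condition only on events of inverse-poly probability. Cells have poly many faces and filter weights have poly many factors, so each query can be evaluated at poly cost.

**Coordinates.** If $\mu(K)\ge1/\mathrm{poly}$, then (3) places the covariance of $\mu_K$ between $c\mu(K)^2I$ and $I/\mu(K)$. Its isotropic coordinates, and all moments of constant degree in them, are thus available to any inverse-poly error $\tau$.

Cells are defined by the halfspaces actually computed, so their conditional laws are exactly log-concave. The useful cuts have normals of length at least $1/2$ in isotropic coordinates. By (F1), a coordinate error $\tau$ changes their $\mu_K$-mass by $O(\sqrt\tau)$ and their $\sigma_K$-mass by $O(D\sqrt\tau)$. They satisfy (i) or (ii) with a factor of two to spare, so they are still certified.

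Because $\sigma$ has bounded support, the margin between $5\gamma/2$ and $3\gamma$ absorbs coordinate errors in Appendix B.3. In Appendix C.2, using the computed coordinates changes the reference norm by at most a factor of two.

**Spectral steps and updates.** No step needs an eigenvalue gap. We use only that a matrix is large on the selected subspace and small on its complement. Thresholding an estimate gives both properties up to the operator-norm error.

Projection onto the feasible set is a convex quadratic program, and we compute a feasible point within $\tau$ of its solution. Each update makes inverse-poly progress, and there are poly many updates. For small $\tau$, the errors consume less than half of that progress and less than the slack $\rho/2$ in (5). We halve $c_*$ accordingly.

**Wrong guesses.** All bounds on list sizes, iteration counts, coefficients, and conditioning probabilities are known functions of the input. A branch that violates one is abandoned. This keeps the total cost polynomial and does not affect the branch used in the proof.

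## F Proof of Theorem 1.2

Let $m=\mathbb EY$, and let $r_0=\sqrt{R(m_+)}$ be the root risk of the best nonnegative constant. A feasible ReLU has nonnegative mean and variance at most $W^2$. Hence

$$r_0-W\le\sqrt{\mathrm{OPT}_W}\le r_0.\tag{16}$$

We use Lemma F.1 of Anonymous (2026), which involves only the labels. For $0<q<1/16$, it returns $\widehat m$ with $|\widehat m-m|^2\le Cq\operatorname{Var}Y+Cq^2$. It needs inverse tolerance $O(1/q)$ and $O(1+\log(2+|m|+\sqrt{\operatorname{Var}Y/q}))$ queries and operations. Take $q=c\eta^2$, so that $c_0=\widehat m_+$ satisfies

$$\sqrt{R(c_0)}\le r_0+\frac\eta{20}(r_0+1).\tag{17}$$

Put $S_1=20(W+1)/\eta$, $S_2=80S_1/\eta$, $b_0=CS_1^3/\varepsilon$, and $c_1=\min\{c_0,b_0\}$.

**The learner.** Run Algorithm 1, with its resource caps, on $Y'=Y-c_0+c_1$. Use additive error $\varepsilon/4$ and the presumed bound $\mathbb EY'^2\le(b_0+2S_1)^2$. Add $c_0-c_1$ to the returned bias, and call the result $f$.

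Estimate $\|f-c_0\|_\mu$, which does not involve the labels. Keep $f$ when this norm is at most $3S_1$ and discard it when the norm exceeds $4S_1$; either choice is allowed in between. If $f$ is discarded, return $c_0$. Otherwise estimate $R(f)-R(c_0)$ within $\varepsilon/4$ under the presumed bound $\mathbb E(Y-c_0)^2\le2S_2^2$, and return the better predictor. The function $f-c_0$ has a poly fourth moment whatever the size of $c_0$, so Appendix E applies.

**If $r_0\le S_1$.** Both presumed bounds hold. If $c_0\le b_0$, then $Y'=Y$ and Theorem 1.1 applies directly. Suppose $c_0>b_0$. A feasible ReLU of root risk at most $2S_1$ for $Y$ lies within $4S_1$ of $c_0$, so its bias is at least $c_0-5S_1$. For $Y'$ the corresponding bound is $b_0-5S_1$.

Both before and after translating the bias, such a ReLU is within $CW^2/b_0$ of its affine part in $L^2$. Translation between the two problems therefore changes its risk by at most $\varepsilon/8$. Applying this to near-optimal comparators and to the output gives

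$$R(f)\le(1+\eta)\mathrm{OPT}_W+5\varepsilon/8.$$

In both subcases, (17) gives $\|f-c_0\|_\mu\le3S_1$. Thus $f$ is kept, and the comparison yields (2).

**If $S_1<r_0\le S_2$.** By (16) and (17),

$$\frac{R(c_0)}{\mathrm{OPT}_W}\le\Big(\frac{1+\eta/10}{1-\eta/20}\Big)^2\le1+\eta.$$

The bound presumed in the final comparison holds, so (2) follows.

**If $r_0>S_2$.** Every possible output lies within $4S_1\le\eta r_0/20$ of $c_0$. Its risk is at most

$$\Big(\frac{1+3\eta/20}{1-\eta/20}\Big)^2\mathrm{OPT}_W\le(1+\eta)\mathrm{OPT}_W.$$

Only the cost of the mean estimate depends on the label scale. □
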